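# Discrete Choice with Limited Consideration and Low-Rank Price Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many independent price shifters a researcher needs when risk preferences are single crossing and consideration sets are unobserved. The answer depends on the size $s$ of the largest consideration set rather than on the size $D$ of the menu. The joint distribution of preferences and consideration, with unrestricted dependence between the two, is point identified by almost every linear system of $s-1$ shifters with large support, and by no system with fewer. Prediction needs much less. In large menus, the number of shifters that is necessary and sufficient to determine demand at all counterfactual prices to within $\varepsilon$ has order $\min\{s,\sqrt{s\log(1/\varepsilon)}\}$. With no limit on consideration and fixed $\varepsilon$, order $\sqrt D$ shifters suffice, and this is optimal up to a logarithm.

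## 1 Introduction

This paper studies how much price variation it takes to learn what decision makers (DMs) consider, and how they would respond to prices they have never faced. The setting is that of Barseghyan, Molinari and Thirkettle (2021), henceforth BMT. Each DM has an unobserved risk aversion coefficient and an unobserved consideration set, and picks the best of the contracts she considers.

BMT treat two kinds of data. In the first, one regressor moves all prices. If consideration is independent of preferences, their Theorem 1 recovers the preference distribution and some features of consideration. In the second, each of the $D$ alternatives has its own regressor. Their Theorem 4 then recovers both distributions under arbitrary dependence. These are the lowest and the highest possible ranks of price variation, and we ask what happens in between. Large menus rarely come with one shifter per contract, but consideration sets may be small. The consideration probabilities that BMT estimate for a menu of 120 bundles add up to less than six.

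Our first contribution is the exact threshold for point identification. If DMs consider at most $s$ alternatives, then $s-1$ shifters identify the whole model for almost every choice of price loadings, however large the menu. With $s-2$ shifters, no choice of loadings does. For example, five shifters are enough when DMs consider at most six of 120 contracts.

Our second contribution is to show that demand is nearly determined far below this threshold. With $m$ suitably loaded shifters, any two observationally equivalent models predict demands within $2\exp\{-(m-1)^2/(16s)\}$ of each other in total variation. This holds at every price vector in $\mathbb R^D$, although the observed prices fill only an $m$-dimensional subspace.

Our third contribution is a converse that holds for all loadings. It shows that the exponent $m^2/s$ has the right order whenever $D\ge s^{1+\kappa}$ for a fixed $\kappa>0$. With $o(\sqrt s)$ shifters, two observationally equivalent models can predict shares near zero and near one for the same contract. Under constant absolute risk aversion (CARA), this remains true if the researcher knows the preference distribution and knows that consideration is independent of preferences.

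Section 2 sets out the model and Section 3 states the results. Section 4 relates them to earlier work and credits the tools we borrow. Proofs are in the appendices.

## 2 Preferences and Prices

### 2.1 Rate Plans in an Insurance Market: An Example

A household suffers a loss with known probability $\mu\in(0,1)$. Contract $j$ has deductible $d_j$ and premium $p_j$, with $d_1>\dots>d_D\ge0$. Under CARA with coefficient $\nu$, its certainty equivalent is $v_j(\nu)-p_j$, where

$$v_j(\nu)=-\frac1\nu\log\left(1-\mu+\mu e^{\nu d_j}\right),\qquad v_j(0)=-\mu d_j. \tag{1}$$

For $j<k$, the difference $v_k-v_j=\int_{d_k}^{d_j}\mu e^{\nu z}/(1-\mu+\mu e^{\nu z})\,dz$ is strictly increasing in $\nu$.

In BMT's market, all premiums are affine functions of one base price. An insurer with $m$ rating factors, each with its own schedule of multipliers, charges $p_j=\delta_j+g_j\cdot x$ with $x\in\mathbb R^m$. We call $g_j$ the *loadings* of contract $j$. The intercepts $\delta_j$ can be moved into $v_j$, and we do so. Below, "CARA" means (1) with arbitrary intercepts added.

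### 2.2 The Model

The choice set is $\mathcal D=\{1,\dots,D\}$. A DM has a preference parameter $\nu\in[0,\bar\nu]$ and a nonempty consideration set $K\subset\mathcal D$. At prices $p\in\mathbb R^D$ she maximizes $U_j=v_j(\nu)-p_j$ over $j\in K$.

**Assumption T (Single Crossing).** *The functions $v_j$ are known and continuous, and $v_k-v_j$ is strictly increasing whenever $j<k$.*

A *structure* $M$ is a joint distribution of $(\nu,K)$ under which $\nu$ has a density. In BMT's notation it consists of the measures

$$M_K(d\nu)=Q_\nu(K)f(\nu)\,d\nu ,$$

where $f$ is the density of the preference distribution $F$, and $Q_\nu$ is the distribution of $K$ given $\nu$. At any $p$, ties have probability zero. Demand for $j$ is therefore

$$P_j(p;M)=\sum_{K\ni j}M_K\{\nu: U_j>U_k\ \text{ for all } k\in K\setminus\{j\}\}. \tag{2}$$

This expression is continuous in $p$ and linear in $M$. We apply it to signed measures as well.

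For $3\le s\le D$, let $\mathcal M_s$ be the class of structures with $2\le|K|\le s$ almost surely. Singletons are excluded, as in BMT's Theorem 4, because they reveal nothing about $\nu$. The case $s=D$ puts no upper limit on consideration.

## 3 Identification

We maintain Assumption T and the following condition on the data.

**Assumption I (Exclusion and Support).** *Prices are $p=Gx$, where $G$ is a known $D\times m$ matrix with rows $g_j$. The vector $x$ is independent of $(\nu,K)$ and has support $\mathbb R^m$.*

The data reveal the map $x\mapsto P(Gx;M)$. We write $M\sim M'$ if two structures generate the same map.

**Definition 1 (Counterfactual Ambiguity).**

$$W_s(G)=\sup\Big\{\tfrac12\sum_j\big|P_j(p;M)-P_j(p;M')\big| \;:\; M,M'\in\mathcal M_s,\ M\sim M',\ p\in\mathbb R^D\Big\}.$$

Thus $W_s(G)$ is the largest diameter that the identified set for counterfactual demand can have. Since the $v_j$ are bounded, the counterfactuals include removing contracts from the menu for all DMs who consider one of the remaining contracts. Table 1 collects the results.

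**Table 1. Identification and the rank of price variation**

| Result | Shifters | Loadings | Conclusion |
|---|---|---|---|
| Theorem 1(i) | $m\ge s-1$ | almost all | $F$ and $Q_\nu$ are identified |
| Theorem 1(ii) | $m\le s-2$ | all | identification fails |
| Theorem 2 | any $m$ | $\lfloor m/2\rfloor$-neighborly | $W_s\le2e^{-(m-1)^2/(16s)}$ |
| Theorem 3 | $m\le s-2$ | all | $W_s\ge\frac14e^{-C\rho^2m^2/s}$ |

*Note:* $C$ is an absolute constant and $\rho=\log(eD/m)/\log(eD/s)$.

### 3.1 Point Identification

Start with three alternatives and one shifter, and let $g_2=\theta g_1+(1-\theta)g_3$ with $0<\theta<1$. The quantity $U_2-\theta U_1-(1-\theta)U_3$ does not depend on $x$.

If it is negative for some type $\nu$, she never ranks alternative 2 first. The sets $\{1,2,3\}$ and $\{1,3\}$ then produce the same choices. If it is positive, she never ranks alternative 2 last. An even mixture of $\{1,2,3\}$ and $\{2\}$ then produces the same choices as an even mixture of $\{1,2\}$ and $\{2,3\}$. In both cases, one shifter fails to reveal a set of size three.

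Now take two shifters and any number of alternatives. Each type is indifferent among a given triple at exactly one $x$. As $\nu$ varies, that point traces a curve in the plane. Suitable derivatives of demand remove the contribution of all pairs and concentrate the contribution of each triple on its own curve. Generic curves are essentially disjoint, so the triples can be read off one at a time. Single crossing then converts position on the curve into a value of $\nu$. The same reasoning applies in every dimension.

**Theorem 1.** *Let $3\le s\le D$.*

*(i) If $m\ge s-1$, then for Lebesgue-almost every $G$, any two observationally equivalent structures in $\mathcal M_s$ are equal. In particular, $f(\nu)$ and $Q_\nu(K)$ are identified for $F$-almost every $\nu$, and $W_s(G)=0$.*

*(ii) If $m\le s-2$, then for every $G$, identification fails at every $M\in\mathcal M_s$ for which the densities of $M_K$, $2\le|K|\le s$, are bounded away from zero. Moreover, $W_s(G)\ge2^{-m-1}$.*

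Part (i) places no restriction on the dependence of consideration on preferences, and the number of shifters does not grow with $D$. Its proof uses only values of $x$ in a bounded ball that contains the indifference curves. This is a stronger support requirement than in BMT's Theorem 4, which works in a neighborhood of a $D$-way tie. In exchange, the number of regressors falls from $D$ to $s-1$.

Part (ii) concerns the joint distribution. It does not say that $F$ alone is unidentified. With $s=D$, it shows that $D-1$ shifters are necessary for recovering an unrestricted consideration mechanism.

### 3.2 Counterfactual Demand with Fewer Shifters

Below the threshold, the geometry of the loadings matters. Suppose $g_j$ is a convex combination of the loadings in a set $A$ of $m+1$ other alternatives, and $v_j$ lies strictly below the same combination of their valuations. Then $j$ is never chosen from $A\cup\{j\}$. The data cannot separate this set from $A$, so $W_{m+2}(G)=1$. The next condition rules out such hiding.

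**Definition 2 (Neighborly Loadings).** $G$ is *$q$-neighborly* if, for every nonempty $S\subset\mathcal D$ with $|S|\le q$:

1. the vectors $g_j$, $j\in S$, are affinely independent; and
2. there is an $x_S$ such that $j\mapsto g_j\cdot x_S$ attains its minimum exactly on $S$.

This is an open condition on $G$. The loadings $g_j=(j,j^2,\dots,j^m)$ are $\lfloor m/2\rfloor$-neighborly for every $D$ (Gale, 1963). Affine independence follows from the Vandermonde determinant, and $x_S$ can be taken to be the vector of nonconstant coefficients of $\prod_{i\in S}(t-i)^2$.

Fix counterfactual prices $p$, and let $t_j$ be the number of considered alternatives that beat $j$ at $p$. Demand for $j$ is $\Pr(j\in K,\ t_j=0)$. Neighborly loadings can reproduce the relative prices of any $q$ alternatives while making all others unattractive. By inclusion–exclusion, this reveals the first $q-1$ moments of $t_j$ on the event $j\in K$. Hence, for any polynomial $\phi$ with $\phi(0)=1$ and $2\deg\phi\le q-1$, the right side of

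$$P_j(p;M)\le \overline P_j(p):=E\big[\mathbf 1\{j\in K\}\,\phi(t_j)^2\big] \tag{3}$$

is identified. A good choice of $\phi$ makes these bounds nearly tight for all $j$ at once.

**Theorem 2.** *Let $G$ be $q$-neighborly and $M\in\mathcal M_s$. Let $M'\sim M$ be any structure, with no restriction on the size of its consideration sets. Then, for every $p\in\mathbb R^D$,*

$$\tfrac12\sum_j\big|P_j(p;M)-P_j(p;M')\big|\le 2\exp\{-q^2/(4s)\}.$$

*In particular, for every $m$ and $D$ there are loadings with $W_s(G)\le2\exp\{-(m-1)^2/(16s)\}$.*

The researcher need not know $s$ to use these bounds. The proof shows that the observable number $\sum_j\overline P_j(p)-1$ always bounds the diameter of the identified set at $p$.

### 3.3 The Limits of Low-Rank Variation

Theorem 2 uses only extreme values of $x$. One might hope to do better with intermediate values, with other loadings, or with BMT's assumption that consideration is independent of preferences.

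To see the obstacle, take $D=5$, $m=1$ and $U_j=\nu j-xj^2$. The set of alternatives above any utility level is always an interval, and the data depend only on the probabilities that $K$ misses such sets. These probabilities are the same under the following two mechanisms, both independent of $\nu$:

- an even mixture of $\{1,3,5\}$ and $\{2,3,4\}$;
- an even mixture of $\{1,3,4\}$ and $\{2,3,5\}$.

Now make contracts 1 and 5 very cheap, and contracts 2 and 4 very expensive. The share of contract 3 is one half under the first mechanism and zero under the second.

In general, $m$ shifters generate only $\exp\{O(m\log(eD/m))\}$ upper contour sets. We show that any family this small leaves some counterfactual undetermined. Let

$$\rho=\frac{\log(eD/m)}{\log(eD/s)}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $1\le m\le s-2$, all $D\ge s$, and all $G$.*

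*(i) $W_s(G)\ge\frac14\exp\{-C\rho^2m^2/s\}$. Moreover, $W_s(G)\to1$ along any sequence with $\rho m/\sqrt s\to0$.*

*(ii) If $\rho m\le cs$, the two structures that deliver these conclusions can be chosen to share any prescribed $F$ and an always-considered alternative, whose counterfactual share alone differs by the stated amount. Under CARA, they can also be chosen with consideration independent of preferences.*

If $D\ge s^{1+\kappa}$, then $\rho\le1+1/\kappa$, so Theorems 2 and 3 match up to the constant in the exponent. Let $m^*(\varepsilon)$ be the smallest $m\ge1$ for which some $G$ has $W_s(G)\le\varepsilon$.

**Corollary 1 (Square-Root Law).** *Let $0<\varepsilon\le1/8$. If $D\ge s^{1+\kappa}$, then, up to factors that depend only on $\kappa$,*

$$m^*(\varepsilon)\asymp\min\Big\{s,\ \sqrt{s\log(1/\varepsilon)}\Big\}.$$

*If $s=D$ and $\varepsilon$ is fixed, then $m^*(\varepsilon)$ is $O(\sqrt D)$ and $\Omega(\sqrt D/\log D)$.*

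The constants in Theorem 3 are crude. For very large menus, the proof also gives a simple explicit bound. Let $Z_n$ be a sum of $n$ independent fair $\pm1$ signs. For fixed $m\le s-3$,

$$\liminf_{D\to\infty}\ \inf_G W_s(G)\ \ge\ \Pr\big(|Z_{s-1}|\ge m+2\big). \tag{4}$$

## 4 Discussion

The size of consideration sets, rather than of the menu, determines how many shifters a researcher needs. Recovering the model takes $s-1$ of them, and predicting demand takes about $\sqrt s$. Three groups of papers bear on these findings.

The first group identifies models of limited consideration. Goeree (2008), Abaluck and Adams-Prassl (2021), and BMT's Theorem 4 use alternative-specific regressors. Barseghyan and Molinari (2023) use one price in each of two insurance contexts, with consideration independent of the random coefficient given the preference type. Barseghyan, Coughlin, Molinari and Teitelbaum (2021) obtain partial identification from a lower bound on the size of choice sets, whereas we obtain point identification from an upper bound. Akchen and Mitrofanov (2023) recover consideration from variation in menus. To our knowledge, neither the threshold in Theorem 1 nor the dependence of the identified set on the rank of price variation has been established before.

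The second group studies what can be learned without identifying consideration. Allen (2024) and Bhattacharya and Martin (2026) show that standard welfare formulas survive when consideration does not respond to prices. These formulas require demand along particular price paths. Theorems 2 and 3 say how well demand is determined on paths that leave the span of the observed prices.

The third group concerns approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996). The closest paper is Chierichetti et al. (2024). They show that menus of size $\Theta(\sqrt D)$ are necessary and sufficient to approximate a random utility model on all menus. Theorem 2 adapts their upper-bound idea, with Gale's polytopes used to simulate small menus through prices. Their lower bound does not apply here, because even one shifter generates comparisons among arbitrarily many alternatives.

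Our proofs borrow several other tools. Lemma A.2 is an averaged form of the approximate-rank bound for set disjointness (Razborov, 2003). We prove it by the pattern matrix method of Sherstov (2011), with the dual polynomial of Bogdanov et al. (2019). Theorem 1 uses the classical device of annihilating ridge functions and cones by directional derivatives (Diaconis and Shahshahani, 1984; de Boor, Höllig and Riemenschneider, 1993). The cancellation in its part (ii) is akin to the identities of Naiman and Wynn (1992).

Our analysis has three limits. We have not removed the logarithmic gap when $s$ is comparable to $D$. Utility is quasi-linear in price, which covers CARA but not constant relative risk aversion. Finally, the results concern identification with large support, and we make no claim about sampling error.

## Appendix A Proofs

The first lemma describes the loadings for which Theorem 1(i) holds. Fix $i\in\mathcal D$ and $2\le r\le m$. Set the last $m-r$ coordinates of $x$ to zero, and regard $x$ as a point of $\mathbb R^r$. For $k\in I=\{i+1,\dots,D\}$, put

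$$\ell_k(x)=(g_k-g_i)\cdot x,\qquad w_k=v_k-v_i .$$

Each $w_k$ is strictly increasing, and $i$ beats $k$ if and only if $\ell_k(x)>w_k(\nu)$.

When the forms $\ell_k$ are in general position, we use two further objects.

- For $R\subset I$ with $|R|=r-1$, the vector $e_R$ spans $\bigcap_{k\in R}\ker\ell_k$.
- For $T\subset I$ with $|T|=r$, the point $\gamma_T(\nu)$ solves $\ell_k(x)=w_k(\nu)$ for all $k\in T$. The map $\gamma_T$ is continuous and injective, so its image $\Gamma_T$ is a compact arc.

**Lemma A.1.** *For almost every $G$, the following hold for all $i$ and $r$.*

*(a) Any $r$ or fewer of the forms $\ell_k$ are linearly independent.*

*(b) For $T\ne T'$, the set $\{\nu:\gamma_T(\nu)\in\Gamma_{T'}\}$ is Lebesgue null.*

*(c) No $\Gamma_T$ contains a nondegenerate segment parallel to any $e_R$.*

*Proof.* The coefficient vectors of the forms $\ell_k$ vary freely and independently in $\mathbb R^r$. This gives (a).

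For (b), fix a $\nu$ at which no $w_k$ vanishes. This excludes finitely many values and ensures $\gamma_T(\nu)\neq0$. By Fubini's theorem, it suffices to show that $\gamma_T(\nu)\in\Gamma_{T'}$ only for a null set of loadings.

Suppose $T$ and $T'$ intersect. Then $\gamma_T(\nu)=\gamma_{T'}(\nu')$ forces $\nu'=\nu$, by strict monotonicity of $w_k$ for $k\in T\cap T'$. Hence $\ell_l(\gamma_T(\nu))=w_l(\nu)$ for $l\in T'\setminus T$. Given the forms indexed by $T$, this confines $\ell_l$ to a hyperplane.

Suppose instead that they are disjoint, and fix the forms indexed by $T'$. In the coordinates $(\ell_k)_{k\in T'}$, the arc $\Gamma_{T'}$ is the graph of a continuous function of one coordinate. It is therefore null in $\mathbb R^r$. Now $\gamma_T(\nu)=A^{-1}w$, where $A$ has rows $\ell_k$, $k\in T$, and $w=(w_k(\nu))_{k\in T}\ne0$. The map $A\mapsto A^{-1}w$ is a submersion, so the preimage of a null set is null.

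For (c), if some $k$ lies in $R\cap T$, then $\ell_k$ is injective on $\Gamma_T$ and constant along $e_R$. No such segment can then exist. If $R\cap T=\emptyset$, fix the forms indexed by $T$. Segments in $\Gamma_T$ with different directions correspond to parameter intervals with disjoint interiors, so only countably many directions occur. For each such direction $e$, the event that $\ell_k(e)=0$ for all $k\in R$ is null. ∎

**Proof of Theorem 1(i).** Take $G$ as in Lemma A.1. Let $M\sim M'$ belong to $\mathcal M_s$, and suppose $\Delta=M-M'\neq0$. Let $i$ be the smallest alternative that belongs to a set $K$ with $\Delta_K\ne0$. Let $r+1$ be the largest size of such a set containing $i$. Then $1\le r\le s-1\le m$.

Restrict $x$ to its first $\max\{r,2\}$ coordinates. By the choice of $i$ and $r$, the equation $P_i(Gx;\Delta)=0$ reads

$$\sum_{T\subset I,\ 1\le|T|\le r}H_T(x)=0,\qquad H_T(x)=\int\prod_{k\in T}\mathbf 1\{\ell_k(x)>w_k(\nu)\}\,\Delta_{T\cup\{i\}}(d\nu). \tag{5}$$

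We show that $\Delta_{T\cup\{i\}}=0$ whenever $|T|=r$, which contradicts the choice of $r$. Derivatives are taken in the sense of distributions.

*Case $r=1$.* Here $H_{\{k\}}(x)=\eta_k(\ell_k(x))$ with $\eta_k(t)=\Delta_{\{i,k\}}\{w_k<t\}$. The forms $\ell_k$ are nonzero and pairwise nonproportional on $\mathbb R^2$. Fix $k$, and differentiate (5) once along $\ker\ell_l$ for every $l\ne k$. Only the $k$th term survives. So $\eta_k$ or one of its derivatives vanishes identically, and $\eta_k$ is a polynomial. It is zero for $t\le w_k(0)$, hence everywhere. Since $w_k$ is strictly increasing, $\Delta_{\{i,k\}}=0$.

*Case $r\ge2$.* Apply the operator $\prod_R\partial_{e_R}$ to (5), where $R$ runs over the subsets of $I$ of size $r-1$. If $|T|<r$, then $T$ is contained in some $R$. So $H_T$ is constant along $e_R$ and is annihilated.

If $|T|=r$, use the coordinates $y_k=\ell_k(x)$, $k\in T$. The derivative along $e_{T\setminus\{k\}}$ is a nonzero multiple of $\partial/\partial y_k$. The mixed derivative of $\prod_k\mathbf 1\{y_k>w_k(\nu)\}$ in all $r$ coordinates is a point mass at $\gamma_T(\nu)$. Let $\lambda_T$ be the image of $\Delta_{T\cup\{i\}}$ under $\gamma_T$. We obtain

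$$\sum_{|T|=r}c_T\,L_T\lambda_T=0,\qquad L_T=\prod_{R\not\subset T}\partial_{e_R},\qquad c_T\neq0 .$$

Fix $T$, and let $\Omega$ be the complement of $\bigcup_{T'\ne T}\Gamma_{T'}$. This set is open. Each $L_{T'}\lambda_{T'}$ is supported on $\Gamma_{T'}$, so $L_T\lambda_T=0$ on $\Omega$.

If a distribution satisfies $\partial_e\varphi=0$ on $\Omega$, then its support in $\Omega$ is locally a union of segments parallel to $e$. By Lemma A.1(c), a distribution supported on $\Gamma_T$ and annihilated by $\partial_{e_R}$ on $\Omega$ therefore vanishes on $\Omega$. Removing the factors of $L_T$ one at a time gives $\lambda_T=0$ on $\Omega$.

Since $\gamma_T$ is injective, $\Delta_{T\cup\{i\}}$ vanishes on $\gamma_T^{-1}(\Omega)$. The complement of this set is null by Lemma A.1(b), and $\Delta_{T\cup\{i\}}$ has a density. Hence $\Delta_{T\cup\{i\}}=0$. ∎

**Proof of Theorem 1(ii).** Any $m+2$ points of $\mathbb R^m$ are affinely dependent. So there is a nonzero $a\in\mathbb R^D$, with at most $m+2\le s$ nonzero entries, such that $\sum_ja_j=0$ and $\sum_ja_jg_j=0$. At prices $Gx$,

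$$\sum_ja_jU_j=\sum_ja_jv_j(\nu)=:\beta(\nu).$$

Replacing $a$ by $-a$ if necessary, assume that $E=\{\beta\le0\}$ has positive Lebesgue measure. Let $A_+$ and $A_-$ be the sets on which $a$ is positive and negative. Both are nonempty.

Take $\nu\in E$ and an $x$ at which there are no ties. The inequality $\beta(\nu)\le0$ implies that some $k\in A_+$ is worse than the best element of $A_-$. Adding or removing $k$ does not change the choice from any set containing $A_-$. Hence, for every $j$,

$$\sum_{T\subset A_+}(-1)^{|T|}\,\mathbf 1\{j\text{ is chosen from }A_-\cup T\}=0. \tag{6}$$

Choose $t$ so that $E_1=E\cap[0,t]$ and $E_2=E\setminus E_1$ have the same measure $\tau>0$. Define

$$\Delta_{A_-\cup T}(d\nu)=(-1)^{|T|}\big(\mathbf 1_{E_1}-\mathbf 1_{E_2}\big)(\nu)\,d\nu,\qquad T\subset A_+,$$

and set all other components to zero. By (6), $P(Gx;\Delta)=0$ for all $x$. Every component has total mass zero, so a singleton component contributes nothing to demand at any prices. Delete it if there is one. The remaining $\Delta$ is nonzero and has bounded densities. For $M$ as in the statement and small $\epsilon>0$, the structure $M+\epsilon\Delta$ lies in $\mathcal M_s$ and is equivalent to $M$.

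For the bound on $W_s$, pick $j\in A_-$ and $k\in A_+$. Choose $p$ so that $A_+\setminus\{k\}$ always beats $j$, so that $j$ always beats $A_-\setminus\{j\}$, and so that $p_k-p_j=v_k(t)-v_j(t)$. At these prices the left side of (6) equals $\mathbf 1\{k\text{ beats }j\}$. This is one on one side of $t$ and zero on the other, so $|P_j(p;\Delta)|=\tau$.

The positive and negative parts of $\Delta$ have equal mass, at most $2^{|A_+|}\tau\le2^{m+1}\tau$. After normalization they are equivalent structures in $\mathcal M_s$, and their demands for $j$ differ by at least $2^{-m-1}$. ∎

**Proof of Theorem 2.** The bound is trivial for $q=0$, so let $q\ge1$. Fix $p$, an alternative $j$, and a set $S\ni j$ with $|S|\le q$. By affine independence, there is an $x$ such that $g_k\cdot x-p_k$ is constant over $k\in S$. Since the $v_k$ are bounded, at $x+\lambda x_S$ with $\lambda$ large every type ranks all of $S$ above all other alternatives. The ranking within $S$ is the same as at $p$. The observed demand for $j$ there equals

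$$\pi_j(S)=\Pr\big(j\in K,\text{ and no element of }K\cap S\text{ beats }j\text{ at }p\big).$$

By inclusion–exclusion, for $r\le q-1$,

$$E\Big[\mathbf 1\{j\in K\}\binom{t_j}{r}\Big]=\sum_{R\subset\mathcal D\setminus\{j\},\ |R|=r}\ \sum_{S\subset R}(-1)^{|S|}\,\pi_j(S\cup\{j\}).$$

Let $h=\lfloor(q-1)/2\rfloor$. For any $\phi$ of degree at most $h$ with $\phi(0)=1$, the bound $\overline P_j(p)$ in (3) is thus the same under $M$ and $M'$. It dominates both demands.

As $j$ runs over $K$, the rank $t_j$ takes each of the values $0,\dots,|K|-1$ once. Evaluating the expectation under $M$ gives

$$\tfrac12\sum_j\big|P_j(p;M')-P_j(p;M)\big|=\sum_j\big(P_j(p;M')-P_j(p;M)\big)^+\le\sum_j\overline P_j(p)-1\le\sum_{t=1}^{s-1}\phi(t)^2 .$$

If $h\ge s-1$, the right side can be made zero. Otherwise, let $u_0,u_1,\dots$ be the orthonormal polynomials for counting measure on $\{0,\dots,s-1\}$. These are the discrete Chebyshev polynomials, and their explicit form and norm (Szegő, 1975, §2.8) give

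$$u_i(0)^2=\frac{2i+1}{s}\prod_{l=1}^{i}\frac{s-l}{s+l}=\sigma_{i-1}-\sigma_i,\qquad\text{where }\ \sigma_i=\prod_{l=0}^{i}\frac{s-1-l}{s+l},\quad\sigma_{-1}=1 .$$

So $\sum_{i\le h}u_i(0)^2=1-\sigma_h$. Take $\phi=\sum_{i\le h}u_i(0)u_i/(1-\sigma_h)$. Then $\phi(0)=1$ and $\sum_{t=1}^{s-1}\phi(t)^2=\sigma_h/(1-\sigma_h)$.

The $l$th factor of $\sigma_h$ is $(1-z)/(1+z)\le e^{-2z}$ with $z=(2l+1)/(2s-1)$. Hence $\sigma_h\le e^{-(h+1)^2/s}\le e^{-q^2/(4s)}$. Total variation distance is at most one, and $\min\{1,\sigma/(1-\sigma)\}\le2\sigma$. This proves the first claim. The second follows with $q=\lfloor m/2\rfloor$. ∎

The next lemma is used for Theorem 3. Let $n,b\ge1$ satisfy $2nb<D$. Select one alternative $o$, and label $2nb$ others by triples in $[n]\times[b]\times\{\pm1\}$, where $[n]=\{1,\dots,n\}$. For $y\in\{\pm1\}^{n\times b}$ and $z=(c,\sigma)\in[b]^n\times\{\pm1\}^n$, define

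$$B_y=\{(i,l,y_{il}):i\in[n],\ l\in[b]\},\qquad K_z=\{o\}\cup\{(i,c_i,\sigma_i):i\in[n]\}.$$

Let $\mathcal B$ be a family of subsets of $\mathcal D$ that contains $\emptyset$. Consider pairs $Q,Q'$ of distributions on the sets $K_z$ such that $Q(K\cap B=\emptyset)=Q'(K\cap B=\emptyset)$ for all $B\in\mathcal B$. Let $\omega_y(\mathcal B)$ be the maximum of $Q(K\cap B_y=\emptyset)-Q'(K\cap B_y=\emptyset)$ over such pairs.

**Lemma A.2.** *If $|\mathcal B|\le N$, $1\le h\le n$, and $y$ is uniformly distributed, then*

$$E\,\omega_y(\mathcal B)\ge\Pr(|Z_n|\ge h)-3\sqrt N\,b^{-h/2}. \tag{7}$$

*Moreover, $\Pr(|Z_n|\ge h)\ge\frac12\exp\{-(h+1)^2/n\}$.*

*Proof.* *Step 1: Duality.* Let $A(y,z)=\mathbf 1\{K_z\cap B_y=\emptyset\}$. Let $V$ be the span of the functions $z\mapsto\mathbf 1\{K_z\cap B=\emptyset\}$, $B\in\mathcal B$. It contains the constants and has dimension at most $N$.

The differences $Q-Q'$ in the definition of $\omega_y$ are exactly the signed measures of norm at most 2 that annihilate $V$. By linear programming duality, $\omega_y/2$ is the sup-norm distance from $A(y,\cdot)$ to $V$. Let $\tilde A(y,\cdot)\in V$ attain this distance. Since $\omega_y\le1$, we have $|\tilde A|\le3/2$.

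*Step 2: A test function.* For $\xi\in\{\pm1\}^n$ and $S\subset[n]$, let $\chi_S(\xi)=\prod_{i\in S}\xi_i$. Put $\mathcal H=\{S:|S|\le(n-h)/2\}$ and

$$\Psi(\xi)=\frac{\chi_{[n]}(\xi)}{|\mathcal H|}\Big(\sum_{S\in\mathcal H}\chi_S(\xi)\Big)^2 .$$

For uniform $\xi$, Parseval's identity gives $E|\Psi|=1$. Hence the Fourier coefficients satisfy $|\hat\Psi(S)|\le1$. They vanish for $|S|<h$, because the square has degree at most $n-h$.

Let $y$ and $z$ be independent and uniform, and set $\xi_i=-\sigma_iy_{ic_i}$. For each fixed $y$, the vector $\xi$ is uniform. Also $A(y,z)=1$ if and only if $\xi=(1,\dots,1)$. Therefore

$$E[\Psi A]=2^{-n}|\mathcal H|=\Pr(Z_n\ge h),\qquad \big|E[\Psi\,(A-\tilde A)]\big|\le\tfrac12E\,\omega_y . \tag{8}$$

*Step 3: Low-rank functions are nearly orthogonal to $\Psi$.* For any function $\varphi(y)$ with Fourier coefficients $\hat\varphi$,

$$E_y[\Psi\varphi]=\sum_{|S|\ge h}(-1)^{|S|}\,\hat\Psi(S)\,\chi_S(\sigma)\,\hat\varphi\big(\{(i,c_i):i\in S\}\big).$$

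Square this and average over $\sigma$, which removes the cross terms. Then average over $c$. Each Fourier coefficient of $\varphi$ arises from at most one $S$, and does so with probability $b^{-|S|}$. Thus $\|E_y[\Psi\varphi]\|_2\le b^{-h/2}\|\varphi\|_2$.

Write $\tilde A=\sum_l\varphi_l(y)\psi_l(z)$, where the $\psi_l$ form an orthonormal basis of $V$. Then $\sum_l\|\varphi_l\|_2^2=E\tilde A^2\le9/4$. By the Cauchy–Schwarz inequality,

$$|E[\Psi\tilde A]|\le b^{-h/2}\sum_l\|\varphi_l\|_2\le\tfrac32\sqrt N\,b^{-h/2}.$$

Together with (8), this proves (7).

*Step 4: The binomial tail.* Let $k=\lceil(n+h)/2\rceil$, and tilt the signs so that each equals $+1$ with probability $k/n$. A binomial variable with integer mean $k$ has median $k$ (Kaas and Buhrman, 1980). So the event $Z_n\ge h$ has tilted probability at least $1/2$. Under fair signs, the likelihood ratio has second moment $(1+\theta^2)^n$, where $\theta=2k/n-1\le(h+1)/n$. The Cauchy–Schwarz inequality gives $\frac14\le\Pr(Z_n\ge h)\,e^{(h+1)^2/n}$. Symmetry of $Z_n$ completes the proof. ∎

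**Proof of Theorem 3.** *Step 1: Upper contour sets.* Let $\mathcal B(\nu)$ be the family of sets $B$ for which some $(x,\tau)\in\mathbb R^{m+1}$ satisfies

$$v_j(\nu)-g_j\cdot x>\tau\quad(j\in B),\qquad v_j(\nu)-g_j\cdot x<\tau\quad(j\notin B). \tag{9}$$

These sets correspond to the cells of an arrangement of $D$ hyperplanes in $\mathbb R^{m+1}$. Hence

$$|\mathcal B(\nu)|\le\sum_{i\le m+1}\binom Di\le\Big(\frac{eD}{m+1}\Big)^{m+1}. \tag{10}$$

The family contains $\emptyset$. It takes finitely many values and is measurable in $\nu$, because solvability of (9) is an open condition.

Fix $(\nu,x)$ with no ties, and let $B$ be the set of alternatives that beat $j$. Both $B$ and $B\cup\{j\}$ belong to $\mathcal B(\nu)$, and the probability of choosing $j$ is

$$Q_\nu(K\cap B=\emptyset)-Q_\nu\big(K\cap(B\cup\{j\})=\emptyset\big).$$

So two structures with the same $F$ are equivalent if, for almost every $\nu$, they give the same probability of missing each set in $\mathcal B(\nu)$.

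*Step 2: The two structures.* Fix $F$ and $n\le s-1$, so that $2\le|K_z|\le s$. Apply Lemma A.2 to each $\mathcal B(\nu)$ and integrate over $\nu$. There is then a $y$ for which $\int\omega_y(\mathcal B(\nu))\,dF$ is at least the right side of (7). Let $Q_\nu$ and $Q'_\nu$ attain $\omega_y(\mathcal B(\nu))$, chosen as functions of the family $\mathcal B(\nu)$. By Step 1, the resulting structures are equivalent.

Under CARA, apply the lemma instead to the single family $\mathcal B^*$ of Lemma B.1. The resulting $Q$ and $Q'$ do not depend on $\nu$.

Choose counterfactual prices at which every type ranks $B_y$ above $o$, and $o$ above all remaining alternatives. Demand for $o$ is then $\Pr(K\cap B_y=\emptyset)$. So the two demands for $o$ differ by at least the right side of (7). By (10) and Lemma B.1, in both constructions we may take $\log N=8m\log(eD/m)$.

*Step 3: The case $\rho m\le s/4000$.* Since $\rho\ge1$, we have $s\ge4000$. Put

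$$n=\lfloor s/200\rfloor\ge s/400,\qquad b=\Big\lfloor\frac{D-1}{2n}\Big\rfloor\ge\frac{98D}{s}\ge e^{7/2}\,\frac{eD}{s}.$$

For any $h\ge8\rho m$ we have $(eD/s)^{h/2}\ge\sqrt N$. The last term of (7) is then at most $3e^{-7h/4}$.

Take $h=\lceil8\rho m\rceil$. Then $h\ge8$ and $h+1\le10\rho m\le n$. It follows that

$$3e^{-7h/4}\le\tfrac14e^{-(h+1)}\le\tfrac14e^{-(h+1)^2/n}.$$

By Lemma A.2, the two demands differ by at least

$$\tfrac14e^{-(h+1)^2/n}\ge\tfrac14\exp\{-40000\,\rho^2m^2/s\}.$$

If $\rho m/\sqrt s\to0$, take instead $h=\max\{\lceil8\rho m\rceil,\lceil s^{1/4}\rceil\}$. Then $h\to\infty$ and $h/\sqrt n\to0$, so the right side of (7) tends to one. This proves the theorem in this case, with $c=1/4000$ and $C=40000$.

*Step 4: The case $\rho m>s/4000$.* Here $C\rho^2m^2/s\ge10m$, and the bound in (i) follows from $W_s(G)\ge2^{-m-1}$ in Theorem 1(ii). ∎

To obtain (4), use Step 2 with $n=s-1$, $h=m+2$, $b=\lfloor(D-1)/(2n)\rfloor$, and $N$ equal to the bound in (10). The last term of (7) is then $O(D^{-1/2})$.

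**Proof of Corollary 1.** Theorems 1(i) and 2 give

$$m^*(\varepsilon)\le\min\Big\{s-1,\ 2+4\sqrt{s\log(2/\varepsilon)}\Big\}.$$

Conversely, suppose $W_s(G)\le\varepsilon\le1/8$. Either $m\ge s-1$, or Theorem 3 gives

$$C\rho^2m^2/s\ge\log\frac1{4\varepsilon}\ge\frac13\log\frac1\varepsilon .$$

Finally, $\rho=1+\log(s/m)/\log(eD/s)$. This is at most $1+1/\kappa$ when $D\ge s^{1+\kappa}$, and at most $\log(eD)$ when $s=D$. ∎

## Appendix B Counting Upper Contour Sets under CARA

**Lemma B.1.** *Under CARA with $m+2\le D$, there is a family $\mathcal B^*$ that contains $\mathcal B(\nu)$ for all but finitely many $\nu$ and satisfies $\log|\mathcal B^*|\le8m\log(eD/m)$.*

*Proof.* Call a nonzero $a\in\mathbb R^D$ a *circuit* if $\sum_ja_j(g_j,1)=0$ and its support is minimal among such vectors. A circuit has at most $m+2$ nonzero entries and is determined up to scale by its support. So, up to scale, there are at most $J=(eD/(m+2))^{m+2}$ circuits.

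By the theorem of the alternative, (9) has no solution if and only if there is a nonzero $a$ with

- $\sum_ja_j(g_j,1)=0$;
- $a_j\ge0$ for $j\in B$ and $a_j\le0$ for $j\notin B$; and
- $a\cdot v(\nu)\le0$.

Any such $a$ is a sum of circuits that obey the same sign restrictions, so it can be taken to be a circuit. Thus $\mathcal B(\nu)$ depends only on the signs of $a\cdot v(\nu)$ over circuits $a$.

Fix a circuit. For a constant $\alpha$ that comes from the intercepts,

$$\nu\,a\cdot v(\nu)=\alpha\nu-\sum_ja_j\log\left(1-\mu+\mu e^{\nu d_j}\right).$$

Differentiate, and multiply by the product of the positive terms $1-\mu+\mu e^{\nu d_j}$ over the support of $a$. The result is a linear combination of at most $2^{m+2}$ real exponentials in $\nu$. Such a function either vanishes identically or has fewer than $2^{m+2}$ real zeros.

The displayed function is zero at $\nu=0$. By Rolle's theorem, $a\cdot v$ therefore either vanishes on $(0,\bar\nu]$ or has fewer than $2^{m+2}$ zeros there. Apart from finitely many points, $[0,\bar\nu]$ thus splits into at most $2^{m+2}J$ intervals on which $\mathcal B(\nu)$ is constant. Let $\mathcal B^*$ be the union of the corresponding families. By (10),

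$$\log|\mathcal B^*|\le(m+2)\log\frac{2eD}{m+2}+(m+1)\log\frac{eD}{m+1}\le8m\log\frac{eD}{m}. \qquad∎$$
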